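# The Locality Gap of Submodular Clustering in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

In the $k$-service problem, one places $k$ centers in $\mathbb R^d$ to maximize the sum, over the clients, of a non-increasing function $\varphi$ of the distance to the nearest center. Backurs and Har-Peled showed that in constant dimension, local search with exchanges of size $O(1/\varepsilon^{d+1})$ gives a $(1-\varepsilon)$-approximation. They asked whether the dependence on $d$ can be improved.

We answer this question for local search. With exchanges of size $(t\sqrt d)^d$, for fixed $t>0$, the worst ratio between a global and a local optimum, over all $\varphi$, tends to $2\Phi(1/t)$ as $d\to\infty$. Here $\Phi$ is the standard normal distribution function. Thus, for any fixed $\varepsilon<1/2$, the required exchange size is $d^{(1/2+o(1))d}$.

The ratio is attained in the limit by covering with unit balls. A constant fraction of the gap remains for every $\varphi$ that is continuous and strictly decreasing on some interval, and for Euclidean $k$-median and $k$-means. We also show that for $k$-service in fixed dimension $d\ge2$, the optimal exchange size is $\Theta(1/\varepsilon^d)$. The lower bounds are unconditional and concern local search only.

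## 1. Introduction

Local search is one of the simplest ways to obtain an approximation scheme for geometric clustering. One keeps $k$ centers, and replaces up to $s$ of them whenever this improves the solution. The neighborhood searched is exponential in $s$, so the main question about the method is how large $s$ has to be.

**The $k$-service problem.** The input is a set $P\subseteq\mathbb R^d$ of $n$ clients, an integer $k$, and a non-increasing *service function* $\varphi:[0,\infty)\to[0,\infty)$. A *solution* is a set $C$ of $k$ points of $\mathbb R^d$. Its *profit*, which is to be maximized, is
$$\rho(C)=\sum_{p\in P}\varphi(\operatorname{dist}(p,C)).$$
If $\varphi$ is the indicator of $[0,1]$, the task is to cover as many clients as possible by $k$ unit balls.

Backurs and Har-Peled [BH20] gave an approximation scheme for constant $d$. It computes a greedy solution and then applies exchanges of size $O(1/\varepsilon^{d+1})$. They asked whether the doubly exponential dependence of its running time on $d$ can be reduced, at least for $\varphi(\ell)=1/(1+\ell)$ or $1/(1+\ell^2)$.

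**Our result.** Let $\Gamma(d,s)$ be the worst ratio between the optimal profit and the profit of a solution that no exchange of size $s$ improves. The worst case is over all instances in $\mathbb R^d$ and all service functions. We prove that, as $d\to\infty$,
$$\frac{s^{1/d}}{\sqrt d}\to t\qquad\Longrightarrow\qquad\Gamma(d,s)\to2\Phi(1/t).$$
So, for fixed $\varepsilon\in(0,1/2)$, the smallest exchange size that guarantees a $(1-\varepsilon)$-approximation is
$$\left(\frac{(1+o(1))\sqrt d}{z_\varepsilon}\right)^{d},\qquad\text{where }\ \Phi(z_\varepsilon)=\frac1{2(1-\varepsilon)}.$$
For small $\varepsilon$ we have $z_\varepsilon\sim\varepsilon\sqrt{\pi/2}$. In particular, exchanges of size $2^{O(d)}$, or even $d^{0.49d}$, have asymptotically the same guarantee as exchanges of a single center. The constant hidden in the bound $O(1/\varepsilon^{d+1})$ must therefore be superexponential in $d$.

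A constant fraction of the gap $2\Phi(1/t)-1$ survives in each of the following settings:

- covering by unit balls, when the search starts from the exact greedy solution;
- any fixed $\varphi$ that is continuous and strictly decreasing on some interval, including the two functions above;
- Euclidean $k$-median and $k$-means.

We also settle the opposite regime. For fixed $d\ge2$ we have $\Gamma(d,s)=1+\Theta(s^{-1/d})$, so the exponent $d+1$ of [BH20] can be lowered to $d$ and no further.

**Related work.** Single exchanges give a $1/2$-approximation for any monotone submodular function [NWF78]. For general maximum coverage, exchanges of constant size do asymptotically no better [KA16]. Chaplick et al. [CDRS18] obtained approximation schemes for geometric coverage from color-balanced divisions. See Bhore et al. [BCM26] for the current state of these problems.

Local search is an approximation scheme for $k$-median and $k$-means in fixed dimension [CKM19, FRS19]. The analysis of Friggstad et al. uses exchanges of size $d^{O(d)}\varepsilon^{-O(d/\varepsilon)}$, and our lower bound shows that a factor $d^{\Omega(d)}$ is necessary. Cohen-Addad et al. [CKSS26] give conditional lower bounds for arbitrary algorithms for the discrete versions of these problems in fixed dimension.

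Two earlier lower bounds are closest to ours. Jartoux and Mustafa [JM22] proved that the separator analysis of local search is tight for several geometric packing and covering problems. Our example in fixed dimension is in their spirit. Kanungo et al. [KMN+04] built bad local optima for $k$-means by placing the two solutions on the two sides of a grid, and the clients along its edges. We use the same placement, but a grid is not enough here. A subgrid with $s$ vertices sends only an $O(s^{-1/d})$ fraction of its edges outside, which misses the factor $\sqrt d$.

**Where the Gaussian comes from.** Scatter random points with density one per unit ball, and join points whose distance is slightly less than $2$. An exchange of size $(t\sqrt d)^d$ can then replace all the centers in a ball of radius $t\sqrt d$. A fraction $2\Phi(1/t)-1$ of the edges at these centers leave the ball, and their clients are lost. The lower bound shows that no other exchange does better, even though centers may be placed anywhere. The upper bound shows that neither higher density nor a mixture of scales gives a worse instance.

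Several tools are borrowed. Transferring an inequality from a continuous graph to a random sample follows Feige and Schechtman [FS02] and Barak et al. [BHHS11]. Cutting by random balls comes from Charikar et al. [CCG+98]. Peeling off dense balls comes from quorum clustering [CDH+05], and returning guards to the point set comes from the Voronoi divisions of [BH16, BH20].

**Paper organization.** Section 2 has the definitions and a basic inequality for exchanges. Section 3 constructs the graph, and Section 4 turns it into bad local optima. Section 5 proves the matching upper bound and states the theorems. The sampling argument is in Appendix A, and fixed dimension is treated in Appendix B.

## 2. Preliminaries

**Notations.** Balls are closed, and $a_+=\max(a,0)$. Let $\mu$ be Lebesgue measure, scaled so that a ball of radius $b$ has measure $b^d$. Except when the dimension is said to be fixed, asymptotics are for $d\to\infty$. They are uniform over the instances, points and sets involved.

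### 2.1. Local optima

A solution $L$ is *$s$-locally optimal* if $\rho(C)\le\rho(L)$ whenever $|C|\le k$ and $|L\setminus C|\le s$. Let $\Gamma_\varphi(d,s)$ be the supremum of $\rho(O)/\rho(L)$ over all instances in $\mathbb R^d$ with service function $\varphi$, all solutions $O$, and all $s$-locally optimal solutions $L$. Here $0/0=1$. Let $\Gamma=\sup_\varphi\Gamma_\varphi$.

These quantities are non-increasing in $s$, and $\Gamma(d,1)\le2$ [NWF78]. If $k\le s$, then every local optimum is a global one.

### 2.2. The overlap of two balls

Let $\omega_d(h)$ be the measure of the intersection of two unit balls whose centers are at distance $h$. The intersection consists of two caps, so $\omega_d(h)=2\Pr[\xi_1\ge h/2]$, where $\xi$ is uniform in the unit ball. Since $\sqrt d\,\xi_1$ converges to a standard normal variable,
$$h\sqrt d\to2a\qquad\Longrightarrow\qquad\omega_d(h)\to2\Phi(-a).\tag{2.1}$$

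### 2.3. What an exchange gains

Let $L$ be $s$-locally optimal, with $k>s$, and let $O$ be any solution. Let $U$ be their disjoint union, so that a common point has two copies.

For a client $p$, let $l(p)\in L$ and $o(p)\in O$ be nearest centers. Let $B_p$ be the smallest ball centered at $p$ that contains both, and let $w_p$ be the value of $\varphi$ at its radius. Then $\sum_pw_p\le\rho(L)$. For $o\in O$ and $l\in L$, set
$$\beta(o)=\sum_{p:\,o(p)=o}\bigl(\varphi(\|p-o\|)-w_p\bigr),\qquad\beta(l)=-\sum_{p:\,l(p)=l}\bigl(\varphi(\|p-l\|)-w_p\bigr).$$
Extending $\beta$ additively, we have $\beta(U)=\rho(O)-\rho(L)$.

We also use auxiliary points, called *guards*, on which $\beta=0$. Let $S$ consist of elements of $U$ and guards. Its *excess* is $\chi(S)=|S\setminus L|-|S\cap L|$. It *cuts* the client $p$ if $l(p)\in S$ and no element of $S\setminus L$ lies in $B_p$.

**Lemma 2.1.** *If $|S|\le s/2$, then*
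$$\beta(S)\le\sum_{p\text{ cut by }S}w_p+\frac{2\rho(L)}k\,\chi(S)_+.$$

*Proof.* Remove $S\cap L$ from $L$ and add $S\setminus L$. Let $a=\varphi(\|p-l(p)\|)$ and $b=\varphi(\|p-o(p)\|)$, so that $w_p=\min(a,b)$. The new service of $p$ is at least:

- $a$, if $S$ contains neither $l(p)$ nor $o(p)$;
- $a+b-w_p$, if it contains only $o(p)$;
- $b$, if it contains both;
- $w_p$, if it contains only $l(p)$ and does not cut $p$.

Hence the profit grows by at least $\beta(S)-\sum_{p\text{ cut}}w_p$.

To restore the budget, remove $\chi(S)_+$ further centers of $L\setminus S$. Removing $l$ lowers the above estimate by at most $\sum_{p:\,l(p)=l}\varphi(\|p-l\|)$. These amounts sum to at most $\rho(L)$, and there are at least $k/2$ centers to choose from. So the cheapest choices cost at most $2\rho(L)/k$ on average. In total at most $s$ centers were removed, so the profit has not grown. ∎

## 3. A geometric graph with no dense small sets

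Fix $t\in(0,\infty)$, $r\in(1/2,1)$ and $x\in[0,1]$. Fix $r'>r$ so close to $r$ that
$$r'^2<r\quad\text{and}\quad r'+\theta<1,\qquad\text{where }\theta=\sqrt{5(r'^2-r^2)}.$$
Set
$$s=\lfloor(t\sqrt d)^d\rfloor,\qquad\Delta=(2r)^d,\qquad q=2\Phi(-r/t),\qquad\ell_0=2r(1-d^{-1/2}).$$
Let $Q$ be a cube of side between $d^2$ and $2d^2$ such that $N=\mu(Q)$ is an integer. Then $\ln N=O(d\log d)$, while $\Delta$ is exponential in $d$. We write $e(R,A)$ for the number of edges between $R$ and $A$.

**Lemma 3.1.** *For large $d$, there are disjoint sets $X,Y,G\subseteq Q$ of at most $N$ points each, and a bipartite graph $H$ with sides $Y$ and $X\cup G$, with the following properties. Let $k=|X|$.*

- *(A) We have $|Y|=N$ and $k=(1-o(1))N$. Every vertex of $X$ has degree $(1\pm o(1))\Delta$. Every vertex of $Y$ has at most $(1+o(1))\Delta$ neighbors in $X$. There are at least $(x-o(1))\Delta k$ edges between $Y$ and $G$, and each vertex is incident to at most $(x+o(1))\Delta$ of them.*
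- *(B) Every edge has length in $[\ell_0,2r]$. Its endpoints are the only vertices within distance $r'+\theta$ of its midpoint.*
- *(C) Every ball of radius $\ell_0$ contains $o(\Delta)$ vertices.*
- *(D) If $z\in\mathbb R^d$ is farther than $\theta$ from all vertices, then only $o(\Delta)$ edges have their midpoint within distance $r'$ of $z$.*
- *(E) If $R\subseteq X$, $A\subseteq Y$ and $|A|\le|R|\le s$, then $e(R,A)\le(q+o(1))\Delta|R|$.*

Property (E) comes from the following lemma, which is proved in Appendix A.

**Lemma 3.2.** *Let $X$ and $Y$ each consist of $N$ independent uniform points of $Q$. Join all pairs in $X\times Y$ at distance at most $2r$. Then (E) holds with probability $1-o(1)$.*

*Proof of Lemma 3.1.* Take the graph of Lemma 3.2, and a third independent sample $G$ of $N$ points. Join each pair in $Y\times G$ at distance at most $2r$ independently with probability $x$. Every event below has probability $1-o(1)$.

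*Degrees and edges.* Given the position of a vertex, its degree in the $X$–$Y$ graph is binomial with mean at most $\Delta$. Its degree in the $Y$–$G$ graph is binomial with mean at most $x\Delta$. The means equal these bounds if the vertex belongs to the graph in question and is at distance at least $2$ from $\partial Q$. Only $o(N)$ vertices are closer to $\partial Q$. By Chernoff's inequality and the union bound, all degrees are within $\Delta/d$ of their means.

The expected number of edges that violate (B) is at most
$$2N\Delta\bigl((1-d^{-1/2})^d+3(r'+\theta)^d\bigr)=o(N\Delta).$$
By Markov's inequality there are at most $\eta N\Delta$ of them, for some $\eta=o(1)$. Delete these edges. Then delete the vertices of $X$ that are within distance $2$ of $\partial Q$, or that lost more than $\sqrt\eta\,\Delta$ edges. This removes $o(N)$ vertices and gives (A) and (B). Deletions preserve (E).

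*Points in balls.* We claim that
$$\text{every ball of radius }b\le3\text{ contains at most }d^3\max(1,b)^d\text{ vertices.}\tag{3.1}$$
Consider the balls whose centers lie on a grid of spacing $d^{-2}$ within distance $4$ of $Q$, and whose radii $b'\in[1,4]$ are multiples of $1/d$. There are $2^{O(d\log d)}$ of them. Each contains at most $3b'^d$ sample points in expectation. So it contains more than $d^3b'^d/e^2$ with probability $2^{-\Omega(d^3)}$.

Every ball of radius $b\in[1,3]$ that meets $Q$ lies in one of these balls with $b'\le b+2/d$. This proves (3.1). Property (C) follows, as $d^3\ell_0^d\le d^3e^{-\sqrt d}\Delta$.

*Points far from all vertices.* Consider an edge counted in (D), and let $b_1\le b_2$ be the distances from $z$ to its endpoints. Then $b_1>\theta$. By the parallelogram law, $b_1^2+b_2^2\le2r'^2+2r^2\le4r'^2$. Distinguishing whether $b_1\ge1$, we get
$$\max(1,b_1)\max(1,b_2)\le\lambda:=\max\Bigl(2r'^2,\ \sqrt{4r'^2-\theta^2},\ 1\Bigr).$$
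By the choice of $r'$ and $\theta$, we have $\lambda<2r$. Group the edges by $(\lceil db_1\rceil,\lceil db_2\rceil)$. There are $O(d^2)$ groups, and by (3.1) each has $O(d^6\lambda^d)$ edges. The total is $o(\Delta)$. ∎

## 4. Bad local optima

We keep the notation of Section 3. A center within distance $\theta$ of some vertex is *attached* to one such vertex. Any other center is *stray*. By (B), if a center attached to $v$ is within distance $r'$ of the midpoint of an edge, then that edge is incident to $v$.

### 4.1. Covering by balls

Let $\varphi$ be the indicator of $[0,r]$. Up to scaling, this is covering by unit balls. Put a client at the midpoint of every edge. The *star* of a vertex is the set of clients on its edges. A center placed at a vertex covers exactly its star.

**Lemma 4.1.** *Let $y\ge0$ be fixed, with $x+y<1-q$. Delete from $H$ any set of $X$–$Y$ edges, with their clients, such that every vertex of $X$ keeps degree at least $(1-y-o(1))\Delta$. Then, for large $d$, the solution $X$ is $s$-locally optimal, and some solution has profit at least $(1+x-o(1))\rho(X)$.*

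*Proof.* The solution $X$ covers exactly the clients on the $X$–$Y$ edges. There are $\Omega(\Delta k)$ of these, and at most $(1+o(1))\Delta k$. Any $k$ vertices of $Y$ cover all but $o(\Delta k)$ of all the clients. Together with (A), this proves the second claim.

Let $|C|\le k$ and $|X\setminus C|\le s$. An attached center covers a subset of the star of its vertex. So we may move every attached center of $C\setminus X$ onto its vertex. Now let $R=X\setminus C$ and $A=Y\cap C$. At most $|R|$ centers lie outside $X$, and so $|A|\le|R|\le s$.

Each center outside $X$ covers at most $(x+o(1))\Delta$ clients on $Y$–$G$ edges. A client in the star of a vertex of $R$ is lost unless its edge ends in $A$ or a stray center covers it. By (D) and (E),
$$\rho(C)-\rho(X)\le\bigl(x-(1-y)+q+o(1)\bigr)\Delta|R|\le0.\qquad∎$$

### 4.2. A greedy start does not help

The *exact greedy algorithm* adds, $k$ times, a center of maximum marginal profit.

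**Lemma 4.2.** *Let $x=(1-q)/6$. For large $d$, there is an instance of covering by equal balls on which every exact greedy solution $L$ is $s$-locally optimal, while some solution has profit at least $(1+x-o(1))\rho(L)$.*

*Proof.* Mark each vertex of $X$ with probability $1/2$. Delete each edge at a marked vertex with probability $3x$. All choices are independent. By Chernoff's inequality, we can fix an outcome in which the following hold, up to additive terms $o(\Delta)$:

- unmarked vertices of $X$ have degree $\Delta$, and marked ones have degree $(1-3x)\Delta$;
- each vertex of $Y$ has at most $\Delta/2$ unmarked neighbors in $X$, and at most $(1-3x)\Delta/2$ marked ones.

Thus a center that is not attached to $X$ covers at most $(1-x/2+o(1))\Delta$ clients. The stars of $X$ are disjoint, so the greedy algorithm first covers the unmarked stars, one whole star per step.

After that, a center not attached to $X$ has marginal profit at most $((1-x)/2+o(1))\Delta$. Since $x<1/5$, we have $(1-x)/2<1-3x$. So the remaining steps cover the marked stars.

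The centers of $L$ therefore cover the same sets of clients as the centers of $X$. Apply Lemma 4.1 with $y=3x$. ∎

### 4.3. Gradually decreasing service

For a function such as $1/(1+\ell)$, a center may gain by moving slightly. Exact local optimality therefore needs more care.

**Lemma 4.3.** *Let $\varphi$ be a service function that is continuous and strictly decreasing on some interval of positive length. There is a constant $c_\varphi>0$ such that, for every fixed $t\in(0,\infty)$,*
$$\Gamma_\varphi(d,s)\ge1+c_\varphi\bigl(2\Phi(1/t)-1\bigr)-o(1).$$

*Proof.* Take $r=3/4$ and $r'=r+4\kappa$. Rescale distances and choose $\kappa>0$ small enough that the given interval contains $[r-4\kappa,r+4\kappa]$ and the conditions of Section 3 hold. Define
$$\psi(\ell)=\bigl(\varphi(\ell)-\varphi(r+3\kappa)\bigr)_+,\qquad c=\min\Bigl(\tfrac12\psi(r+\kappa),\ \psi(r-\kappa)-\psi(r+\kappa)\Bigr)>0.$$
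These do not depend on $t$. By continuity, there is $\eta\in(0,\kappa]$ such that
$$g:=\psi(r-\eta)-\psi(r+\eta)=c(1-q).$$
Put $a=\psi(r+\eta)$, so that $g\le(1-q)a/2$. Choose $\zeta\in(0,\eta)$ with $\zeta<\theta$ such that $|\psi(\ell)-a|\le g/2$ whenever $|\ell-r-\eta|\le2\zeta$.

*The instance.* On each $X$–$Y$ edge, put one client at distance $\eta$ from the midpoint, in the direction of $Y$. There are no other clients, and we count centers attached to $G$ as stray.

A center $z$ *contributes* $\psi(\|p-z\|)$ to the client $p$. Let $\Psi$ denote profit with respect to $\psi$. A positive contribution requires $z$ to be within distance $r'$ of the midpoint. So an attached center contributes only to the star of its vertex.

For $v\in X$, let $f_v(z)$ be the total contribution of $z$ to the star of $v$. On the ball of radius $\zeta$ around $v$, the function $f_v$ is continuous. Let $z_v$ maximize it there, and attach $z_v$ to $v$. Set $L=\{z_v:v\in X\}$ and $F_v=f_v(z_v)$. Then
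$$\Psi(L)=\sum_vF_v,\qquad F_v\ge f_v(v)\ge a\Delta-o(\Delta).$$

Every solution $C$ satisfies $\rho(C)\le n\varphi(r+3\kappa)+\Psi(C)$. Equality holds for $L$, since $L$ contributes at least $a-g/2>0$ to every client. So it suffices to prove local optimality for $\Psi$.

*What one center contributes.* Let $z$ be attached to $v$, and let $p=(1-\lambda)v+\lambda u$ be the client on the edge $vu$. Here $\lambda\le2/3$. By (C), all but $o(\Delta)$ neighbors $u$ satisfy $\|u-z\|\ge\ell_0$. For these neighbors,
$$\begin{aligned}\|p-z\|^2&=(1-\lambda)\|v-z\|^2+\lambda\|u-z\|^2-\lambda(1-\lambda)\|u-v\|^2\\&\ge\|p-v\|^2+\tfrac13\|v-z\|^2-o(1).\end{aligned}$$
Combine this with (D). Apart from $o(\Delta)$ *exceptional* clients per center, the contribution of a center to a client is at most:

- $0$, if the center is stray;
- $a+g+o(1)$, if it is attached to $Y$;
- $a+o(1)$, if it is attached to $X$;
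- $a-c'$, if it is attached to $X$ and is farther than $\zeta$ from its vertex.

Here $c'>0$ is independent of $d$, because $\psi$ is strictly decreasing at $r+\eta$. An exceptional contribution is at most $\varphi(0)$.

*No exchange helps.* Let $|C|\le k$ and $|L\setminus C|\le s$. Let $R$ be the set of vertices of $X$ with no attached center of $C$. Let $A$ be the set of vertices of $Y$ with an attached center. At most $|R|$ centers are not attached to $X$, so $|A|\le|R|\le s$. Disregard the exceptional contributions of these centers, which total $o(\Delta)|R|$.

For $v\in X$, let $V_v$ be the remaining $\psi$-profit of its star, and let $D_v=e(\{v\},A)$. By (A), we have $\sum_vD_v\le(1+o(1))\Delta|R|$. Let $j_v$ be the number of centers attached to $v$. There are four cases.

1. If $j_v=0$, then $V_v\le F_v+(a+g)D_v-a\Delta+o(\Delta)$.
2. If $j_v\ge2$, or if $j_v=1$ and $D_v\ge\Delta/2$, then $V_v\le F_v+gD_v+o(\Delta)j_v$. The numbers $j_v\ge2$ sum to at most $2|R|$, and at most $3|R|$ vertices have $D_v\ge\Delta/2$. So the error terms total $o(\Delta)|R|$.
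3. Suppose $j_v=1$, $D_v<\Delta/2$, and the center is farther than $\zeta$ from $v$. Then $V_v\le a\Delta+gD_v-c'\Delta/2+o(\Delta)\le F_v+gD_v$.
4. Otherwise $v$ has a single center $z$, within distance $\zeta$. It contributes at least $a-g/2$ to every client of the star, and $f_v(z)\le F_v$. Hence $V_v\le F_v+(3g/2+o(1))D_v$.

Sum over $v$, and use $\sum_{v\in R}D_v=e(R,A)$ together with (E). This gives
$$\Psi(C)-\Psi(L)\le\bigl(\tfrac32g-(1-q)a+o(1)\bigr)\Delta|R|\le0.$$

*The gap.* The solution $L$ contributes at most $a+g/2$ to each client. Any $k$ vertices of $Y$ contribute at least $a+g$ to all but $o(n)$ clients. So the ratio of the profits is at least $1+g/(2\varphi(0))-o(1)$. Finally, $\Phi$ is concave on $[0,\infty)$, so
$$g=c\bigl(2\Phi(\tfrac3{4t})-1\bigr)\ge\tfrac34c\bigl(2\Phi(1/t)-1\bigr).\qquad∎$$

**Lemma 4.4.** *There is a constant $c_0>0$ such that, for every fixed $t\in(0,\infty)$, Euclidean $k$-median and $k$-means have $s$-locally optimal solutions of cost at least $1+c_0(2\Phi(1/t)-1)-o(1)$ times the optimum.*

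*Proof.* Let $\operatorname{cost}(C)=\sum_p\operatorname{dist}(p,C)^j$, for $j\in\{1,2\}$. Use the instance of Lemma 4.3 for $\varphi(\ell)=(1-\ell^j)_+$, which needs no rescaling. We have $\operatorname{cost}(C)\ge n-\rho(C)$, with equality for $L$. So $L$ is locally optimal for the cost, and $\operatorname{cost}(L)\ge n((r-\eta)^j+g/2)$.

By a volume argument, a maximal $3$-separated subset of $Q$ has $O((2/3)^dN)=o(k)$ points. Complete it to a solution with vertices of $Y$. Every client is then within distance $3$ of a center, and all but $o(n)$ are within distance $r-\eta$. This solution has cost at most $n((r-\eta)^j+o(1))$. ∎

## 5. The matching upper bound

Fix $t\in(0,\infty)$ and $\delta\in(0,1)$, and set
$$s=\lfloor(t\sqrt d)^d\rfloor,\qquad T=\frac{t\sqrt d}{(1+\delta)^4},\qquad\sigma=\bigl\lceil((1+\delta)^3T)^d\bigr\rceil.$$
The ratio $\sigma/s$ is exponentially small in $d$. Let $\varphi$ be arbitrary, let $k>s$, and let $L$, $O$ and $U$ be as in Section 2.3.

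We use a theorem of Erdős and Rogers [ER62]: for large $d$, there is a covering of $\mathbb R^d$ by unit balls in which every point is covered $O(d\log d)$ times. Let $Z$ be the set of their centers. Every unit ball contains between $1$ and $d^2$ points of $Z$. By averaging, a ball of radius $b$ contains at most $d^2(b+1)^d$ of them.

### 5.1. Sorting the centers by scale

**Lemma 5.1.** *One can add $o(k)$ guards to $U$, partition the resulting set $U'$ into classes, and give each class a scale $\varrho>0$, so that the following hold.*

- *(A) A ball of radius $T\varrho/(1+\delta)$ contains at most $2\sigma$ elements of a class of scale $\varrho$.*
- *(B) Call a client $p$ good if some element of $U'\setminus L$ lies in $B_p$, belongs to the class of $l(p)$, and is within distance $2\varrho$ of $l(p)$, where $\varrho$ is the scale of that class. Then $\sum_{p\text{ not good}}w_p\le o(1)\rho(L)$.*

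*Proof.* Initially all elements of $U$ are *active*. Let $r_j=r_0(1+\delta)^j$, where $r_0$ is so small that no ball of radius $Tr_0$ contains $\sigma$ elements. Stage $j=1,2,\dots$ has three steps.

1. As long as possible, pick a ball of radius $Tr_j$ that contains at least $\sigma$ active elements outside the balls already picked in this stage. Let $W_j$ be the union of the picked balls.
2. Choose $\xi_j$ uniformly in $[0,\delta Tr_j]$. Deactivate all active elements within distance $\xi_j$ of $W_j$. They form a class of scale $r_j$.
3. At each point of $r_jZ$ within distance $(\delta T+2)r_j$ of $W_j$, create two guards. The *inner* guard joins the new class, and the *outer* guard becomes active.

Stop when a stage ends with fewer than $\sigma$ active elements. These form a last class, whose scale is any number larger than its diameter.

*The number of guards.* Each picked ball accounts for at least $\sigma$ deactivated elements. It accounts for at most
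$$\gamma=d^2\bigl((1+\delta)T+3\bigr)^d=o(\sigma)$$
guards of each kind. So at most $2k/(\sigma-\gamma)$ balls are ever picked, and there are $o(k)$ guards. The process ends, because a ball is picked whenever $Tr_j$ exceeds the diameter of the active set.

*Property (A).* At the start of stage $j$, a ball of radius $Tr_{j-1}$ contains fewer than $\sigma$ active elements, apart from at most $\gamma$ outer guards of stage $j-1$. It also contains at most $\gamma$ inner guards of stage $j$. The total is at most $2\sigma$. For the last class the claim is trivial.

*Property (B).* Fix a client $p$, and let $b$ be the radius of $B_p$. We maintain a *partner* of $l(p)$. This is an element of $B_p$ that is not in $L$, and initially it is $o(p)$.

Consider a stage with $r_j\le b$ at whose start $l(p)$ is active. Suppose the stage deactivates an element $u\in B_p$. Some ball of radius $r_j$ contains $u$ and lies inside $B_p$. This ball contains a point of $r_jZ$. That point is within distance $2r_j$ of $u$, so it receives both guards.

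If $l(p)$ is deactivated, take $u=l(p)$ and make the inner guard the partner. Then $p$ is good. If only the partner is deactivated, take $u$ to be the partner and replace it by the outer guard. Thus the partner stays active while $l(p)$ does.

In stages with $r_j>b$ we do not change the partner. Its distance from $l(p)$ is at most $2b$. So $p$ is good unless one of these stages deactivates exactly one of the two. Given the earlier stages, $W_j$ is fixed, and the distances of the two elements from $W_j$ differ by at most $2b$. Hence $p$ fails to be good with probability at most
$$\sum_{j:\,r_j>b}\frac{2b}{\delta Tr_j}\le\frac{2(1+\delta)}{\delta^2T}=o(1).$$
Since $\sum_pw_p\le\rho(L)$, some outcome satisfies (B). ∎

### 5.2. A random exchange

**Lemma 5.2.** *We have $\rho(O)\le\bigl(2\Phi((1+\delta)^5/t)+o(1)\bigr)\rho(L)$.*

*Proof.* Let $\tau=d\sigma/k$. Since $k>s$, we have $\tau=o(1)$. For each class, of scale $\varrho$, take an independent homogeneous Poisson process of balls of radius $T\varrho/(1+\delta)$. Choose its intensity so that a fixed point lies in $\tau$ balls in expectation. Let $S$ consist of the elements of $U'$ that lie in a ball of the process of their own class. Every element is in $S$ with the same probability $\pi=1-e^{-\tau}=(1-o(1))\tau$.

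For $u,v$ in one class, let $\omega(u,v)$ be the probability that a uniformly random ball of that radius containing $u$ also contains $v$. For $u,v$ in different classes, set $\omega(u,v)=0$. Then $\Pr[u,v\notin S]=e^{-\tau(2-\omega(u,v))}$, which gives
$$\Pr[u\in S,\ v\notin S]\le\tau(1-\omega(u,v)),\qquad0\le\operatorname{Cov}(\mathbf 1_{u\in S},\mathbf 1_{v\in S})\le\tau\,\omega(u,v).$$
By Lemma 5.1(A), $\sum_v\omega(u,v)\le2\sigma$ for every $u$. Also $|U'|\le3k$. We now estimate the terms of Lemma 2.1.

*Cut clients.* Let $p$ be good, and let $v$ be the element given by Lemma 5.1(B). By (2.1),
$$\omega(l(p),v)\ge\omega_d\bigl(2(1+\delta)/T\bigr)=q'+o(1),\qquad\text{where }q'=2\Phi(-(1+\delta)^5/t).$$
If $p$ is cut, then $l(p)\in S$ and $v\notin S$. Any other client is cut with probability at most $\tau$. Therefore
$$\mathbb E\sum_{p\text{ cut}}w_p\le\tau(1-q'+o(1))\rho(L).$$

*Excess.* Since $|L|=|O|$ and there are $o(k)$ guards, $\mathbb E\chi(S)=o(\tau k)$. Moreover, $\operatorname{Var}\chi(S)\le6k\sigma\tau=6(\tau k)^2/d$. Hence $\mathbb E\chi(S)_+=o(\tau k)$.

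*Oversized exchanges.* For every $u$, we have
$$\mathbb E\bigl[|S|\mathbf 1_{u\in S}\bigr]\le3k\tau^2+2\sigma\tau\le4d\sigma\tau.$$
So $\Pr[u\in S,\ |S|>s/2]\le8d\sigma\tau/s=o(\tau)$. The positive values of $\beta$ sum to at most $\rho(O)\le2\rho(L)$. Thus the event $|S|>s/2$ contributes at most $o(\tau)\rho(L)$ to $\mathbb E\beta(S)$.

On the complementary event, Lemma 2.1 applies. We get
$$\pi\bigl(\rho(O)-\rho(L)\bigr)=\mathbb E\beta(S)\le\tau(1-q'+o(1))\rho(L).$$
The claim follows, as $2-q'=2\Phi((1+\delta)^5/t)$. ∎

### 5.3. The result

**Theorem 5.3.** *Let $s=s(d)$ be positive integers with $s^{1/d}/\sqrt d\to t\in[0,\infty]$. Let $h(t)=2\Phi(1/t)-1$, with $h(0)=1$ and $h(\infty)=0$. Then the following hold as $d\to\infty$.*

- *(A) $\Gamma(d,s)\to1+h(t)=2\Phi(1/t)$. The same limit holds for covering by unit balls alone.*
- *(B) For covering by unit balls, there are instances on which every exact greedy solution is $s$-locally optimal, and the optimum is larger by a factor of at least $1+h(t)/6-o(1)$.*
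- *(C) If $\varphi$ is continuous and strictly decreasing on some interval of positive length, then*
$$1+c_\varphi h(t)-o(1)\le\Gamma_\varphi(d,s)\le1+h(t)+o(1),$$
*where $c_\varphi>0$ depends only on $\varphi$. A lower bound of the same form holds for Euclidean $k$-median and $k$-means.*

*Proof.* First let $0<t<\infty$ and $s=\lfloor(t\sqrt d)^d\rfloor$. The upper bounds follow from Lemma 5.2, by letting $\delta\to0$. For the lower bound in (A), apply Lemma 4.1 with $y=0$. Letting $x\to1-q$ gives the ratio $2\Phi(r/t)$, and we then let $r\to1$. Part (B) follows from Lemma 4.2 with $r\to1$. Part (C) follows from Lemmas 4.3 and 4.4.

An $s$-locally optimal solution is also locally optimal for every smaller exchange size, and $h$ is continuous on $[0,\infty]$. The general case follows by comparison with slightly smaller and slightly larger values of $t$. ∎

Since $h$ is strictly decreasing, solving $2\Phi(1/t)=1/(1-\varepsilon)$ gives the exchange size stated in the introduction. The following counterpart for fixed dimension is proved in Appendix B.

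**Theorem 5.4.** *For every fixed $d\ge2$, we have $\Gamma(d,s)=1+\Theta(s^{-1/d})$, with constants depending on $d$. The lower bound holds for covering by unit balls.*

## 6. Discussion

We determined the exchange size that $k$-service requires in two regimes. For fixed $\varepsilon<1/2$ it is $((1+o(1))\sqrt d/z_\varepsilon)^d$, and for fixed $d\ge2$ it is $\Theta(\varepsilon^{-d})$. It is natural to expect that $\Gamma(d,s)-1=\Theta(\min(1,\sqrt d\,s^{-1/d}))$, with absolute constants, for all $d$ and $s$ at once. We have not proved this.

For a specific function such as $1/(1+\ell)$, Theorem 5.3 determines the gap only up to a constant factor, and the exact limit remains open. Our lower bounds also do not exclude a different kind of algorithm whose running time, for fixed $\varepsilon$, is $n^{2^{O(d)}}$.

## A. Sampling creates no dense small sets

**Restatement of Lemma 3.2.** *Let $X$ and $Y$ each consist of $N$ independent uniform points of $Q$, and join all pairs in $X\times Y$ at distance at most $2r$. With probability $1-o(1)$, all $R\subseteq X$ and $A\subseteq Y$ with $|A|\le|R|\le s$ satisfy $e(R,A)\le(q+o(1))\Delta|R|$.*

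*Proof.* Let $m=|R|$. If $m<\Delta/d$, then $e(R,A)\le m^2\le\Delta m/d$. So assume $m\ge\Delta/d$. Let $K(u,v)=1/\Delta$ if $\|u-v\|\le2r$, and $K(u,v)=0$ otherwise. Then $\int K(u,v)\,d\mu(v)=1$.

*The continuous inequality.* By the Riesz rearrangement inequality [LL01, Theorem 3.7], among sets $E,F$ of measure $m$, the integral $\int_E\int_FK$ is largest when $E=F$ is a ball. That ball has radius $m^{1/d}\le t\sqrt d$. A uniform vector $v$ in the ball of radius $2r$ has length at least $\ell_0$ with probability $1-o(1)$. So, by (2.1),
$$\int_E\int_FK\,d\mu\,d\mu\le m\,\mathbb E\,\omega_d\bigl(\|v\|/m^{1/d}\bigr)\le(q+o(1))m.\tag{A.1}$$

*One test function.* For an integrable $f:\mathbb R^d\to[0,2]$, let
$$\operatorname{top}(f)=\max_{\mu(E)=m}\int_Ef\,d\mu.$$
The maximum is attained by a set with $\{f>\lambda\}\subseteq E\subseteq\{f\ge\lambda\}$, for some $\lambda\ge0$. Thus $\operatorname{top}(f)=\lambda m+\int(f-\lambda)_+\,d\mu$.

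Take at most $N$ independent uniform points of $Q$. The sum of $(f-\lambda)_+$ over these points has independent terms in $[0,2]$. Its mean is at most $\int(f-\lambda)_+\,d\mu\le2m$, so its variance is at most $4m$. By Bernstein's inequality, it exceeds its mean by $m/d$ with probability at most $\exp(-m/(10d^2))$. Outside this event,
$$\sum_{u\in S}f(u)\le\operatorname{top}(f)+m/d\quad\text{for every set }S\text{ of at most }m\text{ of the points.}\tag{A.2}$$

*A small family of test functions.* Let $j=\lceil m/d^5\rceil$. For a $j$-tuple $J$ of points of $X$, with repetitions allowed, define
$$g_J=\frac mj\sum_{u\in J}K(u,\cdot),\qquad f_J=\min(2,g_J),\qquad f'_J(u)=\int_{E_J}K(u,v)\,d\mu(v).$$
Here $E_J$ is a set attaining $\operatorname{top}(f_J)$. Note that $f'_J\le1$.

Fix the indices of the points of $J$, and condition on their positions. This determines $f_J$ and $f'_J$, while the points of $Y$ and of $X\setminus J$ remain independent and uniform. The number of index tuples is $N^j=\exp(O(m\log d/d^4))$. Take a union bound over these tuples and over all $m\ge\Delta/d$. With probability $1-o(1)$, (A.2) holds for every $f_J$ on $Y$, and for every $f'_J$ on $X\setminus J$. By Chernoff's inequality, we may also assume that all degrees are at most $2\Delta$.

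*Approximating a given set.* Now fix $R$ and $A$, and let $g=\sum_{u\in R}K(u,\cdot)$. The degree bound gives $g\le2$ on $A$. Draw the entries of $J$ independently and uniformly from $R$. For every $v$, the value $g_J(v)$ has mean $g(v)$ and variance at most $mg(v)/(j\Delta)\le d^5g(v)/\Delta$. Hence some $J$ satisfies
$$\sum_{v\in A}(g_J(v)-g(v))^2+\int(g_J-g)^2\,d\mu\le\frac{3md^5}\Delta\le\frac m{d^2}.$$
By Cauchy–Schwarz, both $\sum_A|g_J-g|$ and $\int_{E_J}|g_J-g|\,d\mu$ are at most $m/d$. Therefore
$$\begin{aligned}\frac{e(R,A)}\Delta=\sum_{v\in A}g(v)&\le\sum_{v\in A}f_J(v)+\frac md\le\int_{E_J}f_J\,d\mu+\frac{2m}d\\&\le\int_{E_J}g\,d\mu+\frac{3m}d=\sum_{u\in R}f'_J(u)+\frac{3m}d\le\operatorname{top}(f'_J)+\frac{5m}d.\end{aligned}$$
The last step applies (A.2) to $R\setminus J$, and bounds the terms in $J$ by $j\le m/d$. Finally, $\operatorname{top}(f'_J)\le(q+o(1))m$ by (A.1). ∎

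## B. Fixed dimension

**Restatement of Theorem 5.4.** *For every fixed $d\ge2$, we have $\Gamma(d,s)=1+\Theta(s^{-1/d})$, with constants depending on $d$. The lower bound holds for covering by unit balls.*

### B.1. The upper bound

Say that a set of guards *shields* $S$ in $V$ if every ball that meets both $S$ and $V\setminus S$ contains a guard. We use Voronoi divisions [BH20, Lemma A.4] in the following form.

> For a finite set $V\subseteq\mathbb R^d$ and $1\le\alpha\le|V|$, there is a partition of $V$ into $O(|V|/\alpha)$ batches of size at most $\alpha$, each shielded in $V$ by $O(\alpha^{1-1/d})$ guards.

The cited lemma gives Voronoi separation. This implies shielding, because the sites inside a ball span a connected subgraph of the Delaunay graph. For bounded $\alpha$, each point can serve as its own batch and guard.

Let $k>s$, and let $L$ and $O$ be as in Section 2.3. Let $V=L\cup O$. A common point stands for both of its copies, so each point has excess $-1$, $0$ or $1$. Divide $V$ into batches $V_1,\dots,V_m$, with $\alpha=cs$ for a small constant $c$. Then $m=O(k/\alpha)$. If $\alpha<1$, the bound $\Gamma\le2$ already suffices.

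*Ordering a batch.* Divide each batch recursively, splitting a set into $O(1)$ parts of at most half its size. Order its points as the leaves of the recursion tree.

A prefix of this order is shielded in the batch by the guards of the divisions made at the ancestors of its last leaf. Their numbers decrease geometrically, and sum to $O(\alpha^{1-1/d})$. Using two prefixes and the guards of the batch itself, every cyclic interval of the order is shielded in $V$ by $O(\alpha^{1-1/d})$ guards.

*Balancing two batches.* Maximize $\sum_iy_i\beta(V_i)$ subject to
$$y\ge0,\qquad\sum_iy_i=1,\qquad\sum_iy_i\chi(V_i)=0.$$
The uniform vector is feasible, so the optimum is at least $(\rho(O)-\rho(L))/m$. Some optimal $y$ has at most two nonzero entries.

For each nonzero $y_i$, cut the order of $V_i$ into $M=\max(1,|\chi(V_i)|)$ segments of equal excess. This is possible because prefix sums change by at most one at each step. Choose a cyclic run of segments with a uniformly random start. Let its length be $\lfloor y_iM\rfloor$ or $\lceil y_iM\rceil$, with mean $y_iM$. Each point is in the run with probability $y_i$. Hence some run $I_i$ satisfies
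$$\beta(I_i)\ge y_i\beta(V_i),\qquad\chi(I_i)\le y_i\chi(V_i)+1.$$

Let $S$ consist of these runs and the guards that shield them. It cuts no client, its excess is $O(\alpha^{1-1/d})$, and $|S|\le s/2$ if $c$ is small. By Lemma 2.1,
$$\frac{\rho(O)-\rho(L)}m\le\beta(S)\le\frac{2\rho(L)}k\cdot O(\alpha^{1-1/d}).$$
Thus $\rho(O)\le(1+O(s^{-1/d}))\rho(L)$.

### B.2. The lower bound

Let $v_0,\dots,v_d$ be the vertices of a regular simplex centered at the origin, with $\|v_i\|=2$. Then
$$\Bigl\|\sum_ic_iv_i\Bigr\|^2=\Bigl(4+\frac4d\Bigr)\sum_ic_i^2-\frac4d\Bigl(\sum_ic_i\Bigr)^2.$$
Let $X$ be the lattice with basis $v_1-v_0,\dots,v_d-v_0$, and let $Y=X+v_0$. Join each $u\in X$ to $u+v_0,\dots,u+v_d$. This is an infinite $(d+1)$-regular bipartite graph.

A *site* is a midpoint of an edge or a point of $Y$. The *star* of a vertex consists of the midpoints of its edges, together with the vertex itself if it lies in $Y$. Two sites that are not in a common star differ by a vector $\sum c_iv_i$ of one of the following kinds:

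- for two midpoints, $\sum c_i=0$ and $\sum c_i^2\ge3/2$;
- for a point of $Y$ and a midpoint, $\sum c_i=1/2$ and $\sum c_i^2\ge5/4$;
- for two points of $Y$, $\sum c_i=0$ and $\sum c_i^2\ge2$.

In every case their distance exceeds $\sqrt5>2.2$. Pairwise adjacent edges of a bipartite graph share a vertex. So every set of sites of diameter at most $2.2$ lies in one star.

We cover by balls of radius $1.05$, and place clients within distance $0.01$ of sites. A center at a vertex covers the clients of its star. Any center covers only clients of a single star.

Let $L\subseteq X$ be a large cube in the lattice coordinates, let $k=|L|$, and let $M=\lceil s^{1/d}\rceil$. Put $M$ clients at the midpoint of each edge incident to $L$, and one client at each point of $O=L+v_0$. As the cube grows,
$$\frac{\rho(O)}{\rho(L)}\to1+\frac1{(d+1)M}.$$

It remains to show that $L$ is $s$-locally optimal. We may assume that an exchange uses only vertices. Let $R\subseteq L$ be the removed vertices, and let $A$ be the added vertices of $Y$, so that $|A|\le|R|\le s$. Vertices of $X\setminus L$ cover nothing. Hence the gain is at most $|A|-M\,e(R,Y\setminus A)$.

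By the Loomis–Whitney inequality, for some $i$ at least $|R|^{1-1/d}$ lattice lines in direction $v_i-v_0$ meet $R$. Each line corresponds to a two-way infinite path whose steps alternate between $v_i$ and $-v_0$. These paths are disjoint. So at least $2|R|^{1-1/d}$ edges leave $R\cup A$. By regularity,
$$e(R,Y\setminus A)-e(X\setminus R,A)=(d+1)(|R|-|A|)\ge0.$$
Therefore $e(R,Y\setminus A)\ge|R|^{1-1/d}\ge|R|/M$, and the gain is at most zero. ∎
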